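# MEASURING THE COST OF EPISTEMIC IRRELEVANCE FOR FINITELY GENERATED CHOICE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the irrelevant natural extension of Van Camp and Miranda, for a fixed marginal choice function generated by a finite rational assessment and an irrelevant variable with $n$ values. When the marginal concerns a two-valued variable, we give a complete classification. The least number of sets of desirable gambles that represent the extension is $1$, $2^{\Theta(n\log n)}$, $2^{\Theta(n^2)}$ or $2^{\Theta(2^n/\sqrt n)}$. Deciding whether an option is rejected takes polynomial time in the first case, is coNP-complete in the second, and is $\Pi_2^p$-complete in the other two. The lower bounds and completeness results hold on every finite space, provided that the credal sets of the marginal are separated, abut along a facet, or overlap.

Keywords: Choice functions, sets of desirable gambles, epistemic irrelevance, natural extension, lower bounds, polynomial hierarchy.

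## 1. INTRODUCTION

Suppose that a subject has made finitely many assessments about a variable $X_O$, and that she judges a second variable $X_I$, with $n$ possible values, to be irrelevant to it. How large is the least informative joint model that expresses this, and how hard is it to make choices with it? This model, the irrelevant natural extension, is a building block of credal networks. Lower bounds for it therefore limit what can be expected of such networks.

For sets of desirable gambles the cost is small. The extension of de Cooman and Miranda [3] is generated by one copy of the marginal for each value of $X_I$, and inference amounts to linear programming. Efficient algorithms exist even for credal trees [2], although general networks are hard [10].

Choice functions are more expressive, because they can state that at least one of several gambles is desirable without saying which. Building on Seidenfeld et al. [13], De Bock and de Cooman [1] gave axioms under which every choice function is represented by a family of sets of desirable gambles. Van Camp and Miranda [16] found the irrelevant natural extension in this framework, and Van Camp, Blackwell and Konek [15] went on to treat independence. The formula in [16] involves all $2^n-1$ conditioning events. Its authors conjectured a much smaller description, obtained by extending each representing set of the marginal separately. For explicitly listed assessments, Decadt et al. [4, 5] have given algorithms that compute the natural extension. We know of no earlier lower bound on the representation size or the computational complexity of the irrelevant natural extension.

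In this paper we prove such bounds. A finitely generated marginal corresponds to finitely many open polytopes of probability mass functions. If $X_O$ is the outcome of a coin flip, these are intervals, and exactly four things can happen:

| Intervals of the marginal | Size of a smallest representation | Deciding rejection |
|---|---|---|
| only one | $1$ | polynomial time |
| several, with disjoint closures | $2^{\Theta(n\log n)}$ | coNP-complete |
| disjoint, two with a common endpoint | $2^{\Theta(n^2)}$ | $\Pi_2^p$-complete |
| two overlap | $2^{\Theta(2^n/\sqrt n)}$ | $\Pi_2^p$-complete |

The first row is the known binary case. Each of the others already occurs for a marginal generated by a single set of two gambles, for which the conjecture predicts a representation of size two. On larger spaces we obtain the same lower bounds and completeness results. The only marginals we leave unclassified are those whose polytopes are disjoint and touch only in codimension two or more.

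Section 2 fixes the framework, and Section 3 describes the extension by colourings of the conditioning events. We treat the size of representations in Section 4 and the complexity of inference in Section 5. Section 6 discusses consequences and open cases. All proofs are in the Appendix.

## 2. SETS OF DESIRABLE GAMBLE SETS & THEIR IRRELEVANT NATURAL EXTENSION

All possibility spaces are finite. A *gamble* on $\mathcal X$ is a real-valued function on $\mathcal X$, and a *gamble set* is a finite set of gambles. We write $\mathbb I_E$ for the indicator of $E$, and $f>0$ when $f\ge0$ and $f\neq0$. The set $\operatorname{posi}(F)$ consists of the finite linear combinations of elements of $F$ with non-negative coefficients, not all zero.

**2.1. Coherence and representation.** A set of desirable gambles $D$ is *coherent* if $0\notin D$, every $f>0$ belongs to $D$, and $\operatorname{posi}(D)=D$. It determines the *binary* model $K_D$, which consists of the gamble sets that meet $D$.

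A *set of desirable gamble sets* $K$ is a collection of gamble sets. It encodes the choice function that rejects $f$ from $A\cup\{f\}$ exactly when $\{g-f:g\in A\}\in K$. By the results of [1], recalled in [16, Section 2], $K$ is *coherent* if and only if
$$K=\bigcap_{D\in\mathcal D}K_D$$
for some non-empty family $\mathcal D$ of coherent sets of desirable gambles. The reader may take this as the definition. We call $\mathcal D$ a *representation* of $K$.

An *assessment* $\mathcal A$ is a collection of gamble sets. It is *consistent* if $\mathcal A\subseteq K_D$ for some coherent $D$, and its *natural extension* is then the intersection of all such $K_D$.

**Definition 1** (Size). The *size* of a coherent $K$ is the least cardinality of a representation of $K$.

**Lemma 1.** *Let $\mathcal D$ be a finite representation of $K$. A coherent $D$ satisfies $K\subseteq K_D$ if and only if it includes a member of $\mathcal D$. Every finite representation of $K$ contains the inclusion-minimal members of $\mathcal D$, so their number is the size of $K$.*

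**2.2. Irrelevant natural extension.** Let $X_I$ take values in $\mathcal X_I=\{1,\dots,n\}$, and $X_O$ in a set $\mathcal X_O$ with $d$ elements. By an *event* we always mean a non-empty subset of $\mathcal X_I$. Gambles on either factor are also regarded as gambles on $\mathcal X_I\times\mathcal X_O$, and $\mathbb I_EA:=\{\mathbb I_Ef:f\in A\}$.

A coherent $K$ on the product has marginal $K_O$ and makes $X_I$ *epistemically irrelevant* to $X_O$ when
$$\mathbb I_EA\in K\Leftrightarrow A\in K_O$$
for all events $E$ and all gamble sets $A$ on $\mathcal X_O$ [16, Proposition 14].

**Theorem 2** ([16, Theorem 15]). *For every coherent $K_O$ there is a smallest such $K$. It is the natural extension of*
$$\mathcal A^{\mathrm{irr}}:=\{\mathbb I_EA:A\in K_O,\ E\text{ an event}\}.$$

We denote this *irrelevant natural extension* by $\operatorname{ext}_n(K_O)$, and its size by $N_n$.

**2.3. Finitely generated marginals.** For $u\in\mathbb R^{\mathcal X}$, let $\langle u,f\rangle:=\sum_xu(x)f(x)$ and $\|u\|:=\sum_x|u(x)|$. For a finite set of gambles $F$, let
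$$F^\circ:=\{u:\langle u,f\rangle>0\text{ for all }f\in F\}.$$
We use the following standard duality throughout.

**Lemma 3.** *Let $F$ be finite and contain the indicators of all singletons. Then $\operatorname{posi}(F)$ is coherent if and only if $F^\circ\ne\emptyset$. In that case, $g\in\operatorname{posi}(F)$ if and only if $\langle u,g\rangle>0$ for all $u\in F^\circ$.*

We call $K_O$ *finitely generated* if it is the natural extension of a finite consistent assessment $\mathcal B$ whose gambles take rational values. A *selection* consists of one gamble from each member of $\mathcal B$, together with the indicators of all singletons. A coherent $D$ satisfies $\mathcal B\subseteq K_D$ exactly when it includes a selection. Hence $K_O$ is represented by the coherent sets $\operatorname{posi}(F)$ with $F$ a selection; compare [4, Theorem 7].

Let $D_1,\dots,D_r$ be the minimal ones among these sets, with $D_i=\operatorname{posi}(F_i)$. By Lemma 1 they depend only on $K_O$, and $K_O$ is binary exactly when $r=1$. We call the sets $M_i:=F_i^\circ$ the *cones* of $K_O$. They are open polyhedral cones of unnormalised mass functions, and none includes another.

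**Definition 2** (Types of marginal). A finitely generated $K_O$ with $r\ge2$ cones is

- *separated* if $\overline{M_i}\cap\overline{M_j}=\{0\}$ for all $i\ne j$;
- *abutting* if its cones are pairwise disjoint and $\overline{M_i}\cap\overline{M_j}$ has dimension $d-1$ for some $i\ne j$;
- *overlapping* if $M_i\cap M_j\ne\emptyset$ for some $i\neq j$.

**Example 1** (running example). Consider a coin, so $\mathcal X_O=\{\mathrm H,\mathrm T\}$. Each cone corresponds to an open interval of probabilities for heads. Every non-binary finitely generated marginal therefore has exactly one of the three types.

Fix rational $a,b\in(0,1)$. Suppose we know only that the subject is willing to buy $\mathbb I_{\{\mathrm H\}}$ for the price $a$, or to sell it for the price $b$. Then $\mathcal B$ contains the single gamble set
$$\{\mathbb I_{\{\mathrm H\}}-a,\ b-\mathbb I_{\{\mathrm H\}}\},$$
and the intervals are $(a,1)$ and $(0,b)$. The marginal is separated if $a>b$, abutting if $a=b$, and overlapping if $a<b$. ⧫

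## 3. COLOURING THE CONDITIONING EVENTS

From now on, $K_O$ is finitely generated. For $p\in\mathbb R^{\mathcal X_I\times\mathcal X_O}$ we write $p_x:=p(x,\cdot)$ and $p_E:=\sum_{x\in E}p_x$. If $p$ is a mass function, then $p_E$ is the unnormalised distribution of $X_O$ given $E$.

**Definition 3** (Colouring). A *colouring* $c$ assigns to every event $E$ a colour $c(E)\in\{1,\dots,r\}$. We let
$$\begin{aligned}D(c)&:=\operatorname{posi}\{\mathbb I_Ef:E\text{ an event},\ f\in F_{c(E)}\},\\ M(c)&:=\{p:p_E\in M_{c(E)}\text{ for all events }E\},\end{aligned}$$
and call $c$ *feasible* if $M(c)\ne\emptyset$.

The pair $D(c)$, $M(c)$ is dual in the sense of Lemma 3.

**Proposition 4.** *The sets $D(c)$, with $c$ feasible, represent $\operatorname{ext}_n(K_O)$. Consequently:*

(i) *$A\notin\operatorname{ext}_n(K_O)$ if and only if there is a feasible $c$ such that, for every $g\in A$, some $p\in M(c)$ satisfies $\langle p,g\rangle\le0$;*

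(ii) *$N_n$ is the number of minimal sets $D(c)$ with $c$ feasible, or equivalently the number of maximal non-empty sets $M(c)$.*

The representation conjectured in [16, Section 5] consists of the irrelevant natural extensions, in the sense of [3], of the coherent sets $D$ with $K_O\subseteq K_D$. Each such $D$ includes some $D_i$, and the extension of $D_i$ is $D(c)$ for the constant colouring $c=i$. The conjecture would therefore give $N_n\le r$ for all $n$.

## 4. THE SIZE OF A REPRESENTATION

In asymptotic statements $K_O$ is fixed and $n\to\infty$. Implied constants may depend on $K_O$.

**Theorem 5.** *Let $K_O$ be finitely generated with $r$ cones. Then $N_n\le r^{2^n-1}$, and the following hold.*

(i) *If $K_O$ is separated, then $n!\le N_n\le2^{O(n\log n)}$.*

(ii) *If $K_O$ is abutting, then $2^{n(n-1)/2}\le N_n\le2^{O(n^2)}$.*

(iii) *If $K_O$ is overlapping, then $\log_2N_n\ge\binom{n-1}{\lfloor(n-1)/2\rfloor}$.*

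(iv) *If $d=2$, then $\log_2N_n\le(r-1+o(1))\binom n{\lfloor n/2\rfloor}$.*

Both binomial coefficients are $\Theta(2^n/\sqrt n)$, so this gives the middle column of the table in the Introduction.

**Running example.** Take $a=1/3$ and $b=2/3$. This assessment is so weak that it rules out no precise probability of heads, and its natural extension has size two. Now let $X_I$ record four flips of some other coin, so that $n=16$. Declaring these flips irrelevant produces a model whose every representation has at least $2^{6435}$ members. For large $n$, parts (iii) and (iv) determine $\log_2N_n$ up to a factor $2+o(1)$. ⧫

Part (iv) does not extend to larger spaces. With three outcomes, the trivial upper bound can be attained up to a constant factor in the exponent.

**Proposition 6.** *Let $d=3$, and let $K_O$ be generated by the single gamble set $\{\mathbb I_{\{y\}}-1/5:y\in\mathcal X_O\}$. Then $2^{2^{n-1}}\le N_n\le3^{2^n-1}$.*

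One might hope to describe the extension by a short assessment instead, possibly with the help of auxiliary variables. The lower bounds restrict this too.

**Corollary 7.** *Let $K_O$ be finitely generated, and let $\mathcal C$ be a finite consistent assessment on $\mathcal X_I\times\mathcal X_O\times\mathcal Z$, for any finite $\mathcal Z$. If the natural extension of $\mathcal C$ marginalises to $\operatorname{ext}_n(K_O)$, then $\sum_{A\in\mathcal C}|A|\ge\log_2N_n$.*

The sets $\mathbb I_EB$ with $B\in\mathcal B$ generate the extension, and they contain $O(2^n)$ gambles in total. For an overlapping marginal, the assessment behind Theorem 2 can thus be shortened by at most a factor $O(\sqrt n)$. For the marginal of Proposition 6 it is optimal up to a constant factor.

## 5. THE COMPLEXITY OF INFERENCE

Large representations do not by themselves exclude fast inference, so we now consider the decision problem directly.

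**Definition 4** (Membership problem). The input of $\mathrm{MEMBER}(K_O)$ is a non-empty set $A$ of rational gambles on $\{1,\dots,n\}\times\mathcal X_O$, each given as a table. The question is whether $A\in\operatorname{ext}_n(K_O)$.

This is the problem of deciding whether the joint choice function rejects $0$ from $A\cup\{0\}$. The marginal is not part of the input. Recall that $\Pi_2^p$ consists of the problems of the form "for all $y$ there is a $z$ such that a polynomial-time test succeeds", with $y$ and $z$ of polynomial length [14]. Completeness refers to polynomial-time many-one reductions.

**Proposition 8.** *For every finitely generated $K_O$, the problem $\mathrm{MEMBER}(K_O)$ is in $\Pi_2^p$. This remains true when $\mathcal X_O$ and the consistent assessment $\mathcal B$ are part of the input. For $n=1$, that more general problem is in coNP.*

The case $n=1$ is the ordinary natural extension of a finite assessment. One judgement of irrelevance can raise the complexity by a full level of the polynomial hierarchy.

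**Theorem 9.** *Let $K_O$ be finitely generated.*

(i) *If $K_O$ is binary, then $\mathrm{MEMBER}(K_O)$ is in P.*

(ii) *If $K_O$ is separated, then $\mathrm{MEMBER}(K_O)$ is coNP-complete.*

(iii) *If $K_O$ is abutting or overlapping, then $\mathrm{MEMBER}(K_O)$ is $\Pi_2^p$-complete, even for gambles with integer values of magnitude $O(n)$.*

**Running example.** For our coin, inference is coNP-complete when $a>b$ and $\Pi_2^p$-complete when $a\le b$. A gap between the two intervals lets us round the conditional probabilities, and so check all events by dynamic programming. Without a gap, the check has to detect whether a number is missing from a collection of subset sums. ⧫

Several ingredients of the proofs are classical. The lower bound in Theorem 5(ii) counts chambers of the resonance arrangement [7], by an argument from threshold logic [11]. The algorithm in Theorem 9(ii) adapts knapsack rounding [8]. That gaps among subset sums lead to the second level of the polynomial hierarchy is known from [6]. Our reduction makes a gamble set enforce such a gap while the marginal stays fixed.

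## 6. DISCUSSION AND CONCLUSIONS

For every finitely generated marginal on a two-valued variable, we have found the order of $\log N_n$ and the complexity of inference. The results bear on the credal networks with choice functions envisaged in [16]: two variables and one irrelevance judgement already give doubly exponential representations and $\Pi_2^p$-hard inference.

The lower bounds also apply to the expression proposed in [16, Section 5] for the independent natural extension. Indeed, if the marginal for $X_I$ is vacuous, then every gamble set in the reverse irrelevance assessment contains a gamble $f>0$, and so adds nothing.

The cost comes from conditioning on all events. If $\mathcal A^{\mathrm{irr}}$ is restricted to the singletons and $\mathcal X_I$ itself, then the same arguments give size at most $r^{n+1}$ and a membership problem in coNP. For binary marginals this restriction changes nothing, but for general choice functions it is a substantial modelling decision.

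Two cases remain open. First, for $d\ge3$ the cones may be disjoint and touch only in dimension less than $d-1$. Our proofs then give $n!\le N_n\le2^{O(n^2)}$ and membership in $\Pi_2^p$, but not the exact order or complexity. Second, we have not treated marginals that require an infinite assessment.

## APPENDIX A. PROOFS

For $w\in\mathbb R^n$ we write $w(E):=\sum_{x\in E}w_x$. If $w(E)\ne0$ for every event $E$, then $c_w$ denotes the colouring with $c_w(E)=1$ when $w(E)>0$ and $c_w(E)=2$ when $w(E)<0$.

*Proof of Lemma 1.* If $D$ includes a member of $\mathcal D$, then $K\subseteq K_D$. Otherwise, choose a gamble in $D'\setminus D$ for each $D'\in\mathcal D$. These gambles form a set in $K\setminus K_D$.

Now let $\mathcal D'$ be another finite representation, and let $D$ be minimal in $\mathcal D$. By the first part, $D$ includes a member of $\mathcal D'$, which in turn includes a member of $\mathcal D$. By minimality all three are equal, so $D\in\mathcal D'$. Finally, the minimal members of $\mathcal D$ represent $K$. □

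*Proof of Lemma 3.* The set $\operatorname{posi}(F)$ is coherent exactly when it does not contain $0$. By Gordan's theorem, this means $F^\circ\ne\emptyset$. Elements of $\operatorname{posi}(F)$ are clearly positive on $F^\circ$.

Conversely, let $g$ be positive on $F^\circ\ne\emptyset$. Then $g\neq0$, and $g$ is non-negative on the closure $\{u:\langle u,f\rangle\ge0\text{ for all }f\in F\}$. Farkas' lemma gives $g\in\operatorname{posi}(F)$. □

*Proof of Proposition 4.* Let $D$ be coherent on the product space. For every event $E$, the set $D^E:=\{f:\mathbb I_Ef\in D\}$ of gambles on $\mathcal X_O$ is coherent. We have $\mathcal A^{\mathrm{irr}}\subseteq K_D$ if and only if $K_O\subseteq K_{D^E}$ for all $E$. By Lemma 1, this holds if and only if every $D^E$ includes some $D_i$, that is, if and only if $D\supseteq D(c)$ for some colouring $c$.

Such a $c$ is feasible, because $0\notin D(c)$. Conversely, $D(c)$ is coherent for every feasible $c$. The first statement now follows from Theorem 2. Lemmas 3 and 1 give (i) and (ii). □

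*Proof of Theorem 5.* There are $r^{2^n-1}$ colourings, which gives the general bound. If the cones are pairwise disjoint, then so are the sets $M(c)$, and $N_n$ is the number of feasible colourings. We use this in (i) and (ii).

**(i)** Take any linear order on $\mathcal X_I$, and label its points alternately $1,2,1,2,\dots$. Colour each event by the label of its first point. By Lemma 10 below, this colouring is feasible. It determines the labels, and the relative order of any two points with different labels. Consecutive points have different labels, so the colouring determines the order. Hence $N_n\ge n!$.

For the upper bound, take $\eta$ and $\iota$ from Lemma 11 below, and let
$$L:=1+\lceil\log_{1+\eta}(nd/\eta)\rceil.$$
Given a feasible $c$, choose $p\in M(c)$. For each point $z$ of $\mathcal X_I\times\mathcal X_O$, put $e(z):=\lfloor\log_{1+\eta}p(z)\rfloor$. Sort the $nd$ points by non-increasing $e$. Record this order, together with the differences between consecutive values of $e$, truncated at $L$. There are at most $(nd)!\,(L+1)^{nd}=2^{O(n\log n)}$ records, so it suffices to show that the record determines $c$.

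Fix an event $E$, and let $z_0$ be the first point of $E\times\mathcal X_O$. For $z\in E\times\mathcal X_O$, put
$$\tilde p(z):=\begin{cases}(1+\eta)^{e(z)-e(z_0)}&\text{if }e(z_0)-e(z)<L,\\0&\text{otherwise.}\end{cases}$$
These numbers are determined by the record, and $\|\tilde p_E\|\ge1$. The vector $u:=(1+\eta)^{-e(z_0)}p_E$ lies in $M_{c(E)}$, and
$$\|u-\tilde p_E\|\le\eta\|\tilde p_E\|+nd(1+\eta)^{1-L}\le2\eta\|\tilde p_E\|.$$
Lemma 11 gives $c(E)=\iota(\tilde p_E)$, as required.

**(ii)** By Lemma 12(a) below, every colouring $c_w$ is feasible. Let $R_n$ be the number of these colourings. A colouring $c_w$ on $n-1$ points is unchanged by small perturbations of $w$, so we may assume that the $2^{n-1}$ subset sums of $w$ are distinct. They cut the real line into $2^{n-1}+1$ open intervals. Placing $-w_n$ in different intervals gives different extensions of the colouring to $n$ points. Thus $R_n\ge2^{n-1}R_{n-1}$, whence $N_n\ge2^{n(n-1)/2}$.

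For the upper bound, consider the $\nu=O(2^n)$ hyperplanes $\{p:\langle p_E,f\rangle=0\}$, with $E$ an event and $f\in\bigcup_iF_i$. They cut $\mathbb R^{nd}$ into at most $\sum_{k\le nd}\binom\nu k\le(\nu+1)^{nd}$ open regions. Every non-empty $M(c)$ includes one of these regions, so $N_n\le2^{O(n^2)}$.

**(iii)** Apply Lemma 12 with $x_0=1$. Put $k:=\lfloor(n-1)/2\rfloor$ and $w:=(k,-1,\dots,-1)$. Call an event *free* if $w(E)=0$. The free events are those that contain $1$ and exactly $k$ other points, so there are $\binom{n-1}k$ of them.

Consider all colourings $c$ that have $c(E)=1$ if $w(E)>0$, have $c(E)=2$ if $w(E)<0$, and take arbitrary values in $\{1,2\}$ on the free events. We claim that each of them is feasible, and that for every free $E_0$ and $s\in\{1,2\}$,
$$c(E_0)\neq s\ \Rightarrow\ \mathbb I_{E_0}f_s\notin D(c).\tag{1}$$

To see this, let $z:=\mathbb I_{E_0^c}-\mathbb I_{E_0}+(|E_0|-\tfrac12)\mathbb I_{\{1\}}$. Then
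$$z(E)=|E\mathbin\triangle E_0|-\tfrac12\quad\text{whenever }1\in E.\tag{2}$$
Let $s\in\{1,2\}$ differ from $c(E_0)$. Put $v:=w+\gamma z$ if $s=1$, and $v:=-w+\gamma z$ if $s=2$. For small $\gamma>0$, we have $v(E)>0$ for every event of colour $s$, whereas $v(E_0)<0$. Since $K_O$ is overlapping, Lemma 12(a) gives $p^{s,v}\in M(c)$. Moreover, $\langle p^{s,v},\mathbb I_{E_0}f_s\rangle=v(E_0)<0$. This proves the claim.

Let $c$ and $c'$ be two of these colourings, differing at a free event $E_0$. Suppose that $D(c'')\subseteq D(c)\cap D(c')$ for some feasible $c''$. By (1), $D(c'')$ contains neither $\mathbb I_{E_0}f_1$ nor $\mathbb I_{E_0}f_2$. By Lemma 12(b1), it is disjoint from $G$. This contradicts Lemma 12(b2).

Each of our $2^{\binom{n-1}k}$ sets $D(c)$ includes a minimal set $D(c'')$, and no two of them include the same one. Proposition 4(ii) gives the bound.

**(iv)** Write $\pi(u):=u(\mathrm H)/\|u\|$. The cone $M_i$ consists of the strictly positive $u$ with $a_i<\pi(u)<b_i$. No cone includes another, so we may assume that $a_1<\dots<a_r$ and $b_1<\dots<b_r$.

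Fix a feasible $c$ and an index $j<r$. Let $\mathcal U_j$ consist of $\emptyset$ and the events $E$ with $\pi(p_E)>a_{j+1}$ for all $p\in M(c)$. Let $\mathcal V_j$ consist of $\emptyset$ and the events $E$ with $\pi(p_E)<b_j$ for all $p\in M(c)$. Both families are closed under disjoint unions. Every event is in $\mathcal U_j$ or in $\mathcal V_j$, according as $c(E)>j$ or $c(E)\le j$.

Put $P:=\{x:\{x\}\in\mathcal U_j\}$, and define
$$E\preceq E'\ \Leftrightarrow\ E'\setminus E\subseteq P\text{ and }E\setminus E'\subseteq P^c.$$
The map $E\mapsto E\mathbin\triangle P^c$ turns this order into inclusion. Let $\mathcal W_j$ be the $\preceq$-up-set generated by the events outside $\mathcal V_j$.

We claim that $\mathcal W_j\subseteq\mathcal U_j$. Suppose that $E\notin\mathcal V_j$ and $E\preceq E'$. The singletons in $E\setminus E'$ belong to $\mathcal V_j$, so $E\cap E'\notin\mathcal V_j$, and therefore $E\cap E'\in\mathcal U_j$. The singletons in $E'\setminus E$ belong to $\mathcal U_j$, so $E'\in\mathcal U_j$.

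Let $c^*(E)$ be the least $j<r$ with $E\notin\mathcal W_j$, or $r$ if there is none. Take $p\in M(c)$ and put $j:=c^*(E)$. Then $\pi(p_E)<b_j$, because either $j=r$ or $E\in\mathcal V_j$. Also $\pi(p_E)>a_j$, because either $j=1$ or $E\in\mathcal W_{j-1}\subseteq\mathcal U_{j-1}$. Hence $M(c)\subseteq M(c^*)$, and every maximal set $M(c)$ has the form $M(c^*)$.

The colouring $c^*$ is determined by $\mathcal W_1,\dots,\mathcal W_{r-1}$. Each of these is one of at most $2^n\psi(n)$ families, where $\psi(n)$ is the number of up-sets in the lattice of subsets of an $n$-element set. Thus $N_n\le(2^n\psi(n))^{r-1}$. Kleitman [9] proved that $\log_2\psi(n)=(1+o(1))\binom n{\lfloor n/2\rfloor}$, and the result follows. □

**Lemma 10.** *Let $u_1\in M_1$ and $u_2\in M_2$ have norm one. There is an $\varepsilon>0$, independent of $n$, with the following property. Let $\sigma\colon\mathcal X_I\to\{1,2\}$, and let $\mu_1,\dots,\mu_n>0$ satisfy $\mu_{x+1}\le\varepsilon\mu_x$. Then the vector with $p_x:=\mu_xu_{\sigma(x)}$ lies in $M(c)$ for the colouring $c(E):=\sigma(\min E)$.*

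*Proof.* If $\varepsilon\le1/2$ and $x=\min E$, then $\|p_E/\mu_x-u_{\sigma(x)}\|\le\varepsilon+\varepsilon^2+\dots\le2\varepsilon$. Since $M_1$ and $M_2$ are open cones, any sufficiently small $\varepsilon$ will do. □

**Lemma 11.** *Let $K_O$ be separated, and put $\Delta_i:=\{u\in\overline{M_i}:\|u\|=1\}$. For $v\ne0$, let $\iota(v)$ be the least index of a polytope $\Delta_i$ nearest to $v/\|v\|$. There is a rational $\eta\in(0,1)$ such that $\iota(v)=i$ whenever $u\in M_i$, $v\neq0$ and $\|u-v\|\le2\eta\max\{\|u\|,\|v\|\}$.*

*Proof.* The $\Delta_i$ are compact and disjoint, so we can choose $\eta$ such that their mutual distances exceed $8\eta$. The triangle inequality gives
$$\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|\le\frac{2\|u-v\|}{\max\{\|u\|,\|v\|\}}\le4\eta.$$
So $v/\|v\|$ is within $4\eta$ of $\Delta_i$, and further than $4\eta$ from every other $\Delta_j$. □

**Lemma 12.** *Let $K_O$ be abutting or overlapping. The cones can be numbered, and integer-valued gambles $f_1\in D_1$ and $f_2\in D_2$ chosen, so that the following hold for all $n$.*

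(a) *Let $\{s,s'\}=\{1,2\}$ and $w\in\mathbb R^n$. There is a vector $p=p^{s,w}$ with $\langle p_x,f_s\rangle=w_x$ for all $x$, such that $p_E\in M_s$ when $w(E)>0$ and $p_E\in M_{s'}$ when $w(E)<0$. If $K_O$ is overlapping, then moreover $p_E\in M_{s'}$ for every event $E$.*

(b) *Given $x_0\in\mathcal X_I$, one can write down in polynomial time a set $G$ of at most $r$ gambles, with integer values bounded independently of $n$, such that for every feasible $c$:*

- (b1) *if $c$ uses only the colours $1$ and $2$, then $G\cap D(c)=\emptyset$;*
- (b2) *if $G\cap D(c)=\emptyset$ and $x_0\in E$, then $D(c)$ contains $\mathbb I_Ef_1$ or $\mathbb I_Ef_2$.*

*Proof.* We first find rational gambles $f_s\in D_s$ and vectors $t_s$, for $s=1,2$, with two properties.

(P1) We have $\langle t_s,f_s\rangle=0$. Every $u$ near $t_s$ lies in $M_s$ if $\langle u,f_s\rangle>0$, and in $M_{s'}$ if $\langle u,f_s\rangle<0$. In the overlapping case, also $t_s\in M_{s'}$.

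(P2) For every $k\ge3$, either $f_2\in D_k$ or $\overline{M_1}\cap\overline{M_2}\not\subseteq\overline{M_k}$.

Suppose that $K_O$ is abutting, with $\overline{M_1}\cap\overline{M_2}$ of dimension $d-1$. Choose $f_1$ positive on $M_1$ and negative on $M_2$. The rational polyhedral cone $\overline{M_1}\cap\overline{M_2}$ spans the hyperplane on which $f_1$ vanishes, so we can take $f_1$ rational. Let $f_2:=-f_1$, and let $t_1=t_2$ be a relative interior point of this cone. Convexity gives (P1). A neighbourhood of $t_1$ is covered by $\overline{M_1}\cup\overline{M_2}$, and this union is disjoint from the open set $M_k$ for $k\ge3$. So $t_1\notin\overline{M_k}$, which gives (P2).

Suppose instead that $K_O$ is overlapping. Number the cones so that $M_1\cap M_2$ is inclusion-maximal among the non-empty intersections of two distinct cones. The connected set $M_2$ meets both $M_1$ and its complement, so it meets the boundary of $M_1$. The relative interiors of the facets are dense in that boundary, and $M_2$ is open. Hence some $t_1\in M_2$ lies in the relative interior of a facet of $\overline{M_1}$. Let $f_1\in F_1$ define this facet, and choose $t_2$ and $f_2$ symmetrically. Then (P1) holds.

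For (P2), assume that $\overline{M_1}\cap\overline{M_2}\subseteq\overline{M_k}$. Taking interiors gives $M_1\cap M_2\subseteq M_k$, so $M_1\cap M_k=M_1\cap M_2$ by maximality. Near the point $t_2\in M_1$, the cone $M_k$ therefore coincides with $M_2$, and hence with the half-space $\{u:\langle u,f_2\rangle>0\}$. Being convex, $M_k$ is included in that half-space. So $f_2\in D_k$.

We may rescale all the gambles involved to have integer values.

For (a), choose $v$ with $\langle v,f_s\rangle=1$, and put $p_x:=\lambda t_s+w_xv$. Then
$$\frac{p_E}{\lambda|E|}=t_s+\frac{w(E)}{\lambda|E|}\,v.$$
For large $\lambda$ this is near $t_s$ for every $E$, and (P1) gives all the assertions.

For (b), call a colour $k\ge3$ *remote* if $f_2\notin D_k$. For remote $k$, (P2) provides $t_k\in\overline{M_1}\cap\overline{M_2}$ and $f_k\in F_k$ with $\langle t_k,f_k\rangle<0$. Let $G$ consist of the gambles
$$g_k:=\mathbb I_{\{x_0\}}f_k+\mathbb I_{\{x_0\}^c}\max\{f_k,0\},\qquad k\text{ remote}.$$
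Suppose that $c$ uses only the colours $1$ and $2$, and take $p\in M(c)$. Adding $\lambda t_k$ to $p_{x_0}$, with $\lambda>0$, keeps $p$ in $M(c)$, because $M_s+\overline{M_s}\subseteq M_s$. For large $\lambda$ it makes $\langle p,g_k\rangle$ negative. This proves (b1).

If an event $E\ni x_0$ has a remote colour $k$, then $g_k\ge\mathbb I_Ef_k\in D(c)$, so $g_k\in D(c)$. If its colour $k$ is not remote, then $D_k$ contains $f_1$ or $f_2$. This proves (b2). □

*Proof of Proposition 6.* Identify $\mathbb R^{\mathcal X_O}$ with $\mathbb R^3$. The cone $M_i$ consists of the strictly positive $u$ whose $i$-th coordinate exceeds $\|u\|/5$. Thus $r=3$, and Theorem 5 gives the upper bound.

Consider the $2^{2^{n-1}}$ colourings with $c(E)=3$ when $1\notin E$, and $c(E)\in\{1,2\}$ when $1\in E$. Let $1\in E_0$ and $c(E_0)=2$. Take $z$ as in (2), an identity that holds for every $E_0\ni1$, and put
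$$p_x:=(1,2,2)+\varepsilon z_x(1,-1,0).$$
For small $\varepsilon>0$, every $p_E$ lies in $M_2\cap M_3$, and $p_E\in M_1$ exactly when $z(E)>0$. So $p\in M(c)$ and $p_{E_0}\notin M_1$. Symmetrically, if $c(E_0)=1$, then some $p\in M(c)$ has $p_{E_0}\notin M_2$.

Next, put $p_1:=(2n,2n,1)$, and $p_x:=(1,1,1)$ for $x\ne1$. This vector belongs to $M(c)$ for all our colourings, and $p_E\notin M_3$ whenever $1\in E$.

Suppose that two of our colourings $c$ and $c'$ differ at $E_0$. Then no single cone contains $p_{E_0}$ for all $p\in M(c)\cup M(c')$. So no $M(c'')$ includes both $M(c)$ and $M(c')$, and Proposition 4(ii) gives the lower bound. □

*Proof of Corollary 7.* The selections from $\mathcal C$ give a representation of its natural extension with at most $\prod_{A\in\mathcal C}|A|$ members. Intersect each member with the set of gambles on $\mathcal X_I\times\mathcal X_O$. The resulting sets are coherent and represent the marginal. Hence $\log_2N_n\le\sum_{A\in\mathcal C}\log_2|A|\le\sum_{A\in\mathcal C}|A|$. □

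*Proof of Proposition 8.* Let $A=\{g_1,\dots,g_m\}$. By Proposition 4(i), $A\notin\operatorname{ext}_n(K_O)$ if and only if there are strictly positive $p^1,\dots,p^m$ with $\langle p^j,g_j\rangle\le0$ for all $j$, such that
$$\text{for every event }E,\text{ some cone contains all of }p^1_E,\dots,p^m_E.\tag{3}$$

These vectors can be chosen rational and of polynomial bit length. Indeed, fix a colouring $c$ as in Proposition 4(i). After scaling, $p^j$ belongs to the polyhedron defined by $\langle p,g_j\rangle\le0$ and by $\langle p_E,f\rangle\ge1$ for all $E$ and all $f\in F_{c(E)}$. This polyhedron lies in the positive orthant, so it has a vertex, which we may use as $p^j$. A vertex solves $nd$ independent equations with coefficients from the input, so Cramer's rule bounds its length.

For a given $E$, the condition in (3) can be tested in polynomial time. Strictly positive vectors lie in a common cone exactly when they lie in $F^\circ$ for some selection $F$. This happens exactly when every member of $\mathcal B$ contains a gamble that is positive on all of them.

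Non-membership is therefore in $\Sigma_2^p$. For $n=1$ there is only one event, so it is in NP. □

*Proof of Theorem 9.* **(i)** There is only one colouring $c$, and $D(c)$ is generated by the gambles $\mathbb I_{\{x\}}f$ with $x\in\mathcal X_I$ and $f\in F_1$. Linear programming decides whether a member of $A$ belongs to it.

**(ii), membership in coNP.** By the previous proof, it suffices to test (3) in polynomial time for given strictly positive $p^1,\dots,p^m$. Renumber $\mathcal X_I$ so that $\|p^1_x\|$ is non-increasing in $x$. We treat the events with $\min E=x$ together, for each $x$ in turn.

With $\eta$ from Lemma 11, put $\lambda:=nd/(\eta\|p^1_x\|)$. For $y\ge x$, let $v_y$ be $\lambda p^1_y$ with every coordinate rounded down to an integer, and let $v_E:=\sum_{y\in E}v_y$. If $\min E=x$, then
$$\|\lambda p^1_E-v_E\|\le nd\le\eta\|\lambda p^1_E\|.$$
So $v_E\neq0$, and by Lemma 11 the only cone that can contain $p^1_E$ is $M_{\iota(v_E)}$. For these events, (3) is therefore equivalent to the inequalities
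$$\min\{\langle p^j_E,f\rangle:\min E=x,\ v_E=v\}>0,$$
for every attainable $v$, every $j$ and every $f\in F_{\iota(v)}$.

The coordinates of $v$ are integers between $0$ and $n^2d/\eta$. As $d$ and $\eta$ are fixed, there are polynomially many such $v$, and each $\iota(v)$ can be found by linear programming. For fixed $j$ and $f$, the minima are computed exactly by dynamic programming. Start with $E=\{x\}$, and for $y=x+1,\dots,n$ either add $y$ or omit it, keeping only the least value of $\langle p^j_E,f\rangle$ for each value of $v_E$.

**(ii), hardness.** Choose a rational gamble $\phi$ that takes distinct values at all the vertices of the polytopes $\Delta_i$. Number the cones so that the minima $\theta_i$ of $\phi$ on $\Delta_i$ increase with $i$. Choose a rational $\theta>\theta_2$, with $\theta<\theta_3$ if $r\ge3$, and put $f_0:=\phi-\theta$. Then $f_0\in D_k$ for all $k\ge3$, and for $s=1,2$ there is a $u_s\in M_s$ of norm one with $\langle u_s,f_0\rangle<0$.

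Take $\varepsilon$ from Lemma 10 for these two vectors. Choose a rational gamble $f$ that is at least $1$ on $\Delta_1$ and at most $-1$ on $\Delta_2$. Put $b:=\max|f|$, and fix an integer $\Lambda$ with $\Lambda\varepsilon\ge b+2$.

Consider a formula in conjunctive normal form with variables $1,\dots,n$, in which no clause mentions a variable twice. For each clause $C$, let
$$g_C:=\sum_{x\text{ negated in }C}\Lambda^x\mathbb I_{\{x\}}f-\sum_{x\text{ unnegated in }C}\Lambda^x\mathbb I_{\{x\}}f.$$
Let $A$ consist of all the $g_C$ and all the $\mathbb I_{\{x\}}f_0$. We show that the formula is satisfiable if and only if $A\notin\operatorname{ext}_n(K_O)$.

Suppose that $A\cap D(c)=\emptyset$ for a feasible $c$. The gambles $\mathbb I_{\{x\}}f_0$ force every singleton to have colour $1$ or $2$. Make $x$ true when $c(\{x\})=1$, and false otherwise. If a clause $C$ were false, then every term of $g_C$ would be in $D(c)$, and so would $g_C$. Hence the formula is satisfied.

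Conversely, take a satisfying assignment. Let $\sigma(x):=1$ for true $x$ and $\sigma(x):=2$ for false $x$, and let $c(E):=\sigma(\min E)$. Any vector from Lemma 10 shows that $c$ is feasible and that $\mathbb I_{\{x\}}f_0\notin D(c)$ for all $x$.

Let $C$ be a clause, and let $x$ be the variable of one of its true literals. Apply Lemma 10 with $\mu_y:=\varepsilon^y$ for $y\le x$, and $\mu_y:=\gamma\varepsilon^y$ for $y>x$, where $0<\gamma\le1$. As $\gamma\to0$, the value $\langle p,g_C\rangle$ tends to a limit that is at most
$$-(\Lambda\varepsilon)^x+b\sum_{y<x}(\Lambda\varepsilon)^y<0.$$
So $g_C\notin D(c)$, and therefore $A\cap D(c)=\emptyset$.

**(iii)** By Proposition 8, only hardness remains to be shown.

*The source problem.* An instance has Boolean variables, each either universal or existential, and clauses $C_1,\dots,C_m$. Each clause is a set of at most three literals, and $\{v,\neg v\}$ is a clause for every variable $v$. A *solution* is a set of literals that meets every clause exactly once. The instance is *true* if every choice of one literal for each universal variable extends to a solution.

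Deciding this is $\Pi_2^p$-hard. Indeed, the truth of $\forall\exists$-quantified formulas in 3-conjunctive normal form is $\Pi_2^p$-complete [14, 17]. We apply the standard reduction to one-in-three satisfiability, which goes back to [12]. Replace each disjunction $\ell_1\vee\ell_2\vee\ell_3$ by the clauses
$$\{\neg\ell_1,v_1,v_2\},\qquad\{v_2,\ell_2,v_3\},\qquad\{v_3,v_4,\neg\ell_3\},$$
with four new existential variables. These variables can be set so that each of the three clauses has exactly one true literal if and only if the disjunction holds.

*The construction.* Given an instance, let $\mathcal X_I$ consist of:

- the *items*: all literals $\ell$, and two points $o_j,e_j$ for each clause $C_j$;
- a *pivot* $\star$;
- the *probes*: a point $\tau$, and two points $\ell^1,\ell^2$ for each literal $\ell$.

For $s\in\{1,2\}$ and each literal $\ell$, define the events
$$R^s_\ell:=\{\star,\ell^s,\ell\}\cup\{o_j:\ell\in C_j\},\qquad T^s_\ell:=\{\star,\ell^s\}\cup\{e_j:\ell\in C_j\}.$$
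Define also the following gambles on $\mathcal X_I$:
$$h_s:=\mathbb I_{\{\star,\tau\}}+\sum_{j=1}^m\big(\mathbb I_{\{e_j\}}-\mathbb I_{\{o_j\}}\big)+\sum_\ell\mathbb I_{R^s_\ell}.$$
If $S$ is a solution, then $\sum_{\ell\in S}(\mathbb I_{R^s_\ell}-\mathbb I_{T^s_\ell})=\mathbb I_S-\sum_j(\mathbb I_{\{e_j\}}-\mathbb I_{\{o_j\}})$. Therefore
$$h_s=\mathbb I_{\{\star,\tau\}\cup S}+\sum_{\ell\in S}\mathbb I_{T^s_\ell}+\sum_{\ell\notin S}\mathbb I_{R^s_\ell}.\tag{4}$$
Let
$$\begin{aligned}\mathcal H_1&:=\{h_1\}\cup\{\mathbb I_{R^2_\ell},\mathbb I_{T^2_\ell}:\ell\text{ a literal}\},\\ \mathcal H_2&:=\{h_2\}\cup\{\mathbb I_{R^1_\ell}:\ell\text{ a literal}\}\cup\{\mathbb I_{T^1_\ell}:\ell\text{ an existential literal}\}\\&\qquad\cup\{\mathbb I_{T^1_v}+\mathbb I_{T^1_{\neg v}}:v\text{ a universal variable}\}.\end{aligned}$$
Take $f_1$, $f_2$ and $G$ from Lemma 12 with $x_0=\star$, and put
$$A:=G\cup\{hf_1:h\in\mathcal H_1\}\cup\{hf_2:h\in\mathcal H_2\}.$$
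This set is computable in polynomial time, and its gambles have integer values of magnitude $O(n)$. We show that $A\in\operatorname{ext}_n(K_O)$ if and only if the instance is true.

*True instances.* Assume that $A\cap D(c)=\emptyset$ for some feasible $c$. Say that an event $E$ has *type $s$* if $\mathbb I_Ef_s\in D(c)$. By Lemma 12(b2), every event that contains $\star$ has at least one of the two types.

By the definition of $\mathcal H_1$, no $R^2_\ell$ or $T^2_\ell$ has type $1$, so they all have type $2$. Similarly, by the definition of $\mathcal H_2$, every $R^1_\ell$ has type $1$, and so does $T^1_\ell$ for existential $\ell$. For a universal variable $v$, the events $T^1_v$ and $T^1_{\neg v}$ cannot both have type $2$. We can therefore choose a literal $\ell\in\{v,\neg v\}$ for which $T^1_\ell$ has type $1$.

These choices extend to a solution $S$. For both values of $s$, every event in the two sums in (4) now has type $s$. The event $\{\star,\tau\}\cup S$ has some type $s$, and for this $s$, Equation (4) gives $h_sf_s\in D(c)$. This is a contradiction, so $A\in\operatorname{ext}_n(K_O)$.

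*False instances.* Fix a choice of universal literals that extends to no solution. Let $\chi(\ell):=1$ if $\ell$ is a universal literal that was not chosen, and $\chi(\ell):=0$ otherwise. Let $L$ be the number of literals, and put $\omega_j:=L\,4^j$ and $\omega:=\sum_j\omega_j$. Give the items the positive integer weights
$$q(\ell):=\chi(\ell)+\sum_{j:\ell\in C_j}\omega_j,\qquad q(o_j):=\omega+1,\qquad q(e_j):=\omega+1+\omega_j.$$

No set $S$ of items has total weight $\omega$. Such a set could contain only literals. Since $\sum_\ell\chi(\ell)<L$, reducing modulo $L$ shows that $\chi$ would vanish on $S$. We would then have $\sum_j|S\cap C_j|\,4^j=\sum_j4^j$. As $|S\cap C_j|\le3$, this makes $S$ a solution that extends our choice, which is impossible.

Let $\rho_\ell$ be the total weight of the items in $R^s_\ell$, which does not depend on $s$. The items in $T^s_\ell$ have total weight $\rho_\ell-\chi(\ell)$. Let $W$ exceed the total weight of all the items. For $\alpha\in(0,1)$ and $\beta\in(-1,1)$, define $w\in\mathbb R^{\mathcal X_I}$ to equal $q$ on the items, and put
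$$w_\star:=W,\qquad w_\tau:=-W-\omega+\beta,\qquad w_{\ell^1}:=-W-\rho_\ell+\alpha,\qquad w_{\ell^2}:=-W-\rho_\ell-\alpha.$$

We claim that $w(E)$ is non-zero for every event $E$, with a sign that does not depend on $\alpha$ or $\beta$. There are three cases.

- If $E$ contains no probe, then $w(E)>0$.
- If $E$ contains more probes than pivots, then $w(E)<0$, because each probe has weight less than $-W$.
- Otherwise, $E$ contains the pivot and exactly one probe. If this probe is some $\ell^s$, then $w(E)$ is a fixed integer plus or minus $\alpha$. If it is $\tau$, then $w(E)$ is a fixed integer plus $\beta$, and this integer is non-zero because no set of items has weight $\omega$.

This proves the claim. So $c:=c_w$ is the same colouring for all $\alpha$ and $\beta$. By Lemma 12(a), all the vectors $p^{1,w}$ and $p^{2,-w}$ belong to $M(c)$, and for every gamble $h$ on $\mathcal X_I$,
$$\langle p^{1,w},hf_1\rangle=\langle w,h\rangle,\qquad\langle p^{2,-w},hf_2\rangle=-\langle w,h\rangle.\tag{5}$$
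Direct calculation gives
$$w(R^1_\ell)=\alpha,\qquad w(R^2_\ell)=-\alpha,\qquad w(T^s_\ell)=w(R^s_\ell)-\chi(\ell),$$
$$\langle w,h_1\rangle=\beta+L\alpha,\qquad\langle w,h_2\rangle=\beta-L\alpha.$$
We now choose the parameters in three ways.

- For $\alpha=1/(2L)$ and $\beta=-1/2$, we have $\langle w,h\rangle\le0$ for all $h\in\mathcal H_1$.
- For $\alpha=1/(2L)$ and $\beta=1/2$, we have $\langle w,h_2\rangle=0$.
- For $\alpha=1/2$, we have $\langle w,h\rangle\ge0$ for all other $h\in\mathcal H_2$. Here we use that $w(T^1_v)+w(T^1_{\neg v})=2\alpha-1$ for universal $v$.

By (5), no gamble $hf_s$ with $h\in\mathcal H_s$ belongs to $D(c)$. By Lemma 12(b1), no member of $G$ does either. Hence $A\cap D(c)=\emptyset$, and $A\notin\operatorname{ext}_n(K_O)$. □
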